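# The Exact Smoothness Threshold for Step-Down Confidence Bands in Compound Decisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Petrou-Zeniou (2026) constructs uniform confidence bands for the conditional means that determine an oracle's action in a compound decision problem. The bands are proved valid when the effect distribution depends on the noise level with Hölder smoothness $B>9$. I show that the same bands are valid over every admissible convex class of effect distributions if and only if $B>(1+\sqrt2)/2\approx1.207$. Above this threshold, undercoverage is polynomially small, and the effects need not have a density. At and below it, there is a fixed class, meeting all the other original assumptions, on which coverage falls below any prescribed level along a subsequence. Finally, replacing the estimators that have negligible standard errors by constants restores validity for every $B>0$.

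## 1 Introduction

A policymaker who selects schools, firms or neighborhoods usually sees only a noisy estimate of each unit's effect. If the effects are draws from a common distribution, as in Robbins (1956), an oracle who knew that distribution would rank units by their conditional mean effects. To learn what the oracle would do, the researcher needs a band that covers all of these conditional means at once.

The neighborhood selection problem of Bergman et al. (2024) is a leading example. Standard errors differ across census tracts and may themselves predict economic mobility (Chen, 2024). The law of the effect must therefore be allowed to change with the standard error, and the researcher must decide how smoothly it changes.

Petrou-Zeniou (2026), henceforth PZ, provides a band for this setting. It inverts the affine minimax tests of Donoho (1994) and Ignatiadis and Wager (2022) by the step-down method of Romano and Wolf (2005), with Gaussian multiplier critical values. PZ's Theorem 4.1 proves uniform asymptotic coverage over any convex class of densities that are bounded above and below and have Hölder smoothness $B>9$ in the standard error.

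This paper determines the smoothness that the procedure needs. Put
$$B_*:=\frac{1+\sqrt2}{2}.$$
Theorem 3.1 proves coverage of the unchanged procedure for all $B>B_*$, with a polynomial error bound and under weaker remaining assumptions. Theorem 3.2 shows that coverage can fail for every $B\le B_*$, so no other argument can lower the threshold. Theorem 3.3 shows that a small change to the procedure gives coverage for every $B>0$.

PZ's proof uses the couplings of Chernozhukov, Chetverikov and Kato (2014, 2016). Sharper approximations over rectangles have since appeared (Chernozhukov et al., 2026; Lopes and Masini, 2026), but applying them directly does not reach $B_*$. The optimal dimension-based bound for $p$ bounded statistics needs $\log p=o(n^{1/3})$. A Hölder class allows $\log p$ of order $n^{1/(2B)}$ well-separated statistics, so this route needs at least $B>3/2$. Third-moment bounds over convex sets (Bentkus, 2003; Ling, 2026) meet the same obstacle.

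My argument instead treats each resolution level separately. It builds on the exchangeable-pair expansion along the Ornstein–Uhlenbeck semigroup of Bonis (2020) and Fang and Koike (2023). Bessel's inequality for the mean tensors in that expansion is also used by Fang et al. (2026). I run the semigroup at a different speed on each level, and use convexity to remove the initial smoothing of the coarsest level. Anti-concentration comes from Ball's (1993) bound applied to sections, a device also found in Ling (2026). The counterexample combines a sign version of Nazarov's (2003) random polytope with a skewed component at a finer scale.

Section 2 sets out the model. Section 3 describes the procedure and states the results. Section 4 concludes. The appendices contain the proofs.

## 2 Setup and Notation

The data are i.i.d. pairs $Z_i=(\hat\theta_i,\sigma_i)$, $i=1,\dots,n$, with
$$\hat\theta_i\mid\theta_i,\sigma_i\sim\mathcal N(\theta_i,\sigma_i^2),\qquad(\theta_i,\sigma_i)\sim G\in\mathcal G .$$
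The standard errors lie in $\mathcal S=[\underline s,\bar s]\subset(0,\infty)$. Write $G(d\theta,ds)=\nu_G(d\theta;s)\,ds$ and $a_{G,j}(s):=\int\theta^j\nu_G(d\theta;s)$, so that $a_{G,0}$ is the density of $\sigma_i$. For $B=k+\zeta$ with $k$ an integer and $\zeta\in(0,1]$, let $C^B$ be the space of functions with $k$ bounded derivatives, the last being $\zeta$-Hölder.

**Assumption 2.1.** The class $\mathcal G$ is convex. For some $B>0$ and $M<\infty$, and every $G\in\mathcal G$, the measures $\nu_G(\cdot\,;s)$ are supported in $[-M,M]$, and
$$a_{G,0}\ge1/M,\qquad\|a_{G,j}\|_{C^B(\mathcal S)}\le M^{j+1}\quad\text{for all }j\ge0 .$$

**Remark 2.1.** PZ's Assumption D.1 requires a joint density on a compact rectangle. Its two factors, the density of $\sigma$ and the conditional density of $\theta$, must be bounded above and below and uniformly $C^B$ in $s$. Integrating against $\theta^j$ gives Assumption 2.1. The converse fails. For instance, Assumption 2.1 allows $\theta=m(\sigma)+v(\sigma)\eta$ with $m,v\in C^B$ and $\eta$ bounded, discrete and independent of $\sigma$.

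Let $P_G$ and $f_G$ be the law and density of $Z_i$, and let $P_n$ be the empirical law. The norm and inner product of $L^2(P_G)$ are $\|\cdot\|_G$ and $\langle\cdot,\cdot\rangle_G$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\varphi_s$ is the $\mathcal N(0,s^2)$ density.

The target is $\mu_G(t,s):=\mathbb E_G(\theta_i\mid\hat\theta_i=t,\sigma_i=s)$. For $\gamma=(c,t,s)\in\Gamma:=\mathbb R^2\times\mathcal S$, the hypothesis $\mu_G(t,s)=c$ is equivalent to
$$L_\gamma(G):=\int(\theta-c)\,\varphi\Big(\frac{t-\theta}s\Big)\nu_G(d\theta;s)=0 .$$
The set of true hypotheses is $\Gamma(G)$.

## 3 Methods

### 3.1 The Step-down Procedure

This subsection recalls PZ's construction. Given a pilot estimate $H\in\mathcal G$, put $\Delta(G^+,G^-):=\sqrt n\,(f_{G^+}-f_{G^-})/f_H$ and
$$\omega_\gamma(\delta):=\sup\big\{L_\gamma(G^+)-L_\gamma(G^-):G^\pm\in\mathcal G,\ \|\Delta(G^+,G^-)\|_H\le\delta\big\}.$$
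This modulus is concave and nondecreasing. Choose a tuning value $\delta_\gamma$, a solution $(G_\gamma^+,G_\gamma^-)$ at $\delta_\gamma$, and a supergradient $\omega'_\gamma\ge0$ at $\delta_\gamma$. As in PZ, a solution is taken to exist.

If $\omega_\gamma'>0$, then $\omega_\gamma$ is strictly smaller to the left of $\delta_\gamma$, so the constraint binds at every solution. In that case set $\psi_\gamma:=\Delta(G_\gamma^+,G_\gamma^-)/\delta_\gamma$, which satisfies $P_H\psi_\gamma=0$ and $\|\psi_\gamma\|_H=1$. If $\omega'_\gamma=0$, the estimator below is constant, and I set $\psi_\gamma:=0$. With $G^0_\gamma=(G_\gamma^++G_\gamma^-)/2$, the affine minimax estimator and its worst-case bias are
$$\hat L_\gamma:=L_\gamma(G_\gamma^0)+\sqrt n\,\omega'_\gamma\,(P_n-P_{G^0_\gamma})\psi_\gamma,\qquad\bar B_\gamma:=\sup_{G\in\mathcal G}|\mathbb E_G\hat L_\gamma-L_\gamma(G)|,$$
where the pilot is held fixed. The estimated standard error of $\hat L_\gamma$ is $\omega_\gamma'$.

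**Assumption 3.1.** All $\delta_\gamma$ lie in a fixed interval $[\underline\delta,\bar\delta]\subset(0,\infty)$. The pilot and the choices above are independent of $Z_1,\dots,Z_n$.

These are PZ's Assumptions D.2 and D.3, without the requirement that every constraint bind.

Let $\xi_i$ be independent standard normal multipliers, and define
$$\mathbb G_nv:=\sqrt n(P_n-P_G)v,\qquad\mathbb G_n^\xi v:=n^{-1/2}\sum_i\xi_i\{v(Z_i)-P_nv\}.$$
For $\Gamma'\subseteq\Gamma$, put $T_n(\Gamma'):=\sup_{\gamma\in\Gamma'}|\mathbb G_n\psi_\gamma|$ and $T^\xi_n(\Gamma'):=\sup_{\gamma\in\Gamma'}|\mathbb G^\xi_n\psi_\gamma|$. Let $\hat c_n(\Gamma')$ be the $1-\alpha$ quantile of $T_n^\xi(\Gamma')$ given the data.

**Algorithm 3.1** (PZ's Algorithm 4.2). Start from $\Gamma_0=\Gamma$ and iterate
$$\Gamma_j:=\{\gamma\in\Gamma_{j-1}:|\hat L_\gamma|\le\bar B_\gamma+\hat c_n(\Gamma_{j-1})\,\omega'_\gamma\}.$$
Report $\widehat{CS}(t,s):=\{c:(c,t,s)\in\bigcap_j\Gamma_j\}$.

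For $\gamma\in\Gamma(G)$ we have $|\hat L_\gamma|\le\bar B_\gamma+\omega_\gamma'|\mathbb G_n\psi_\gamma|$, and $\hat c_n$ is monotone under inclusion. By induction, no true hypothesis is ever removed when $T_n(\Gamma(G))\le\hat c_n(\Gamma(G))$. Hence
$$P_G\big(\mu_G(t,s)\notin\widehat{CS}(t,s)\text{ for some }t,s\big)\le P_G\big(T_n(\Gamma(G))>\hat c_n(\Gamma(G))\big).\tag{1}$$

### 3.2 Asymptotic Validity

**Theorem 3.1.** *Let Assumptions 2.1 and 3.1 hold with $B>B_*$. There are $\kappa>0$, depending only on $B$, and $C$, depending only on $(B,M,\mathcal S,\underline\delta,\bar\delta)$, such that for all $n$ and $\alpha\in(0,1)$,*
$$\sup_{G\in\mathcal G}P_G\big(T_n(\Gamma(G))>\hat c_n(\Gamma(G))\big)\le\alpha+Cn^{-\kappa}.$$
*In particular,*
$$\inf_{G\in\mathcal G}P_G\big(\mu_G(t,s)\in\widehat{CS}(t,s)\text{ for all }t,s\big)\ge1-\alpha-Cn^{-\kappa}.\tag{2}$$

The next result shows that the condition on $B$ is necessary, even under PZ's stronger conditions on the densities and with a pilot equal to the truth.

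**Theorem 3.2.** *Let $\alpha,\beta\in(0,1)$. There are a convex class $\mathcal G$, an element $G_0\in\mathcal G$ and a number $\delta>0$, none depending on $n$, with the following properties.*

1. *For every $0<B\le B_*$, the class satisfies Assumption 2.1, and also PZ's Assumption D.1 with this $B$ in place of $B>9$.*
2. *With $H=G_0$ and $\delta_\gamma=\delta$, the modulus problem has a binding solution for every $n$ and $\gamma$.*
3. *The resulting band satisfies*
$$\liminf_{n\to\infty}P_{G_0}\big(\mu_{G_0}(t,s)\in\widehat{CS}(t,s)\text{ for all }t,s\big)\le\beta .$$

The proofs are in Appendices A.3 and B. Informally, the threshold balances two quantities.

- Each $\psi_\gamma$ has nearly all of its variance in a common space of dimension about $d=n^{1/(2B)}$. The supremum can then concentrate in a window as narrow as $d^{-1/4}=n^{-1/(8B)}$, but no narrower.
- Components that oscillate over $m\gtrsim\sqrt n$ cells of $\mathcal S$ can shift the supremum upward by $m^{1-B}$ through their skewness. Gaussian multipliers do not reproduce this shift, whose largest order is $n^{-(B-1)/2}$.

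The shift is negligible relative to the window exactly when
$$\frac{B-1}2>\frac1{8B},\quad\text{that is,}\quad B>B_* .\tag{3}$$

### 3.3 Validity Below the Threshold

The class in Theorem 3.2 is built for the purpose, and I do not claim that the band fails on the classes used in applications. The construction relies on hypotheses whose standard errors are extremely small. These can be identified before the main sample is seen.

**Algorithm 3.2** (screened step-down). Fix $A>1/2$. Whenever $\omega_\gamma'<n^{-A}$, replace $\hat L_\gamma$ by the midpoint of the interval $L_\gamma(\mathcal G)$, replace $\bar B_\gamma$ by half its length, and set $\omega'_\gamma$ and $\psi_\gamma$ to zero. Then run Algorithm 3.1.

**Theorem 3.3.** *Let Assumptions 2.1 and 3.1 hold with any $B>0$. The band of Algorithm 3.2 satisfies (2), with $C$ now depending also on $A$. Screening increases no critical value $\hat c_n(\Gamma')$, and increases each $\bar B_\gamma$ by at most $Cn^{1/2-A}$.*

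The proof, in Appendix A.4, shows that modulus solutions depend continuously on the functional, in a quantitative sense. After screening, polynomially many statistics approximate all the others.

## 4 Conclusion

Over general convex classes, the step-down band for conditional means is valid exactly when the smoothness in the standard error exceeds $(1+\sqrt2)/2$. In particular, two bounded derivatives suffice. A researcher who is willing to assume only Lipschitz dependence, or less, can use the screened band. Like PZ's theorem, these results assume bounded effects and an independent pilot. I have not optimized the exponent $\kappa$.

## Appendix A: Bootstrap Proofs

I condition on the pilot and the tuning choices, and take $n$ large. Small $n$ is absorbed into $C$. Constants, and factors written $n^{o(1)}$, are uniform over all classes, distributions and choices allowed by the assumptions.

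Write $T=T_n(\Gamma(G))$, $T^\xi=T_n^\xi(\Gamma(G))$ and $\hat c=\hat c_n(\Gamma(G))$. Let $\Psi$ be the set of nonzero $\psi_\gamma$ with $\gamma\in\Gamma(G)$. If $\Psi$ is empty, then $T=0$ and coverage is certain. The members of $\Psi$ are continuous and have a common integrable envelope, so suprema over $\Psi$ are measurable. I repeatedly use the following consequence of the triangle inequality: for a class with envelope $\bar v$,
$$\mathbb E\sup_v|\mathbb G_nv|\le2\sqrt n\,P_G\bar v,\qquad\mathbb E\sup_v|\mathbb G^\xi_nv|\le2\sqrt n\,P_G\bar v.\tag{4}$$

### A.1 Approximation and Envelope Properties

Let $e_j=\mathrm{He}_j/\sqrt{j!}$ be the orthonormal Hermite polynomials. Following PZ, factor $f_G(t,s)=\varphi_s(t)\tilde f_G(t,s)$. Then
$$\tilde f_G(t,s)=\int e^{t\theta/s^2-\theta^2/(2s^2)}\nu_G(d\theta;s)=\sum_{j\ge0}\frac{a_{G,j}(s)}{s^j\sqrt{j!}}\,e_j(t/s),\qquad|\log\tilde f_G|\le C(1+|t|).\tag{5}$$

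For a function $v$, expand $v\tilde f_H=\sum_jv_j(s)e_j(t/s)$ and put $|v|_0^2:=\sum_j\int_{\mathcal S}v_j^2$. Note that $P_Hv=\int v_0$. Let $J:=\lceil\log n/\sqrt{\log\log n}\rceil$. For each fixed $C$,
$$C^J=n^{o(1)},\qquad\sum_{j>J}C^j/\sqrt{j!}\ \text{ decays faster than every power of }n.\tag{6}$$

Let $m$ be a power of two, and divide $\mathcal S$ into $m$ equal cells. Define $\Pi_m$ by discarding the terms with $j>J$ and projecting each remaining $v_j$, in $L^2(\mathcal S)$, onto piecewise polynomials of degree at most $k$. This is an orthogonal projection for $|\cdot|_0$, and it preserves $P_Hv$. The spaces $\mathcal V_m:=\{\Pi_mv:P_Hv=0\}$ are nested and have dimension at most $(k+1)(J+1)m$.

**Lemma A.1.** *Fix $A_0<\infty$. There are functions $E,E'$ with $\|E\|_{L^p(P_G)}\le C_p$ and $\|E'\|_{L^p(P_G)}\le n^{o(1)}$ for each fixed $p$, such that for all $m\le n^{A_0}$, $\psi,\psi'\in\Psi$ and $v\in\mathcal V_m$:*

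1. $|\psi-\Pi_m\psi|\le\sqrt n\,m^{-B}E$;
2. $|v|\le\sqrt m\,|v|_0E'$;
3. *the numbers $|v|_0$, $\|v\|_H$ and $\mathrm{sd}_G(v)$ agree up to factors $n^{o(1)}$;*
4. $|\psi-\psi'|_0^2\le C\sqrt n\,\|\psi-\psi'\|_H$.

*Proof.* Gaussian hypercontractivity states that $\|g\|_p\le(p-1)^{j/2}\|g\|_2$ for polynomials $g$ of degree at most $j$ and $p\ge2$ (Janson, 1997, Chapter 5). With (5) and Cauchy–Schwarz, it gives $\|e_j(t/s)/\tilde f_H\|_{L^p(P_G)}\le C_p^{j+1}$.

By (5), the $j$th coefficient of $\psi$ has $C^B$ norm at most $\sqrt n\,C^{j+1}/\sqrt{j!}$. Projection on a cell is bounded in the supremum norm and reproduces Taylor polynomials. Its error is therefore at most $Cm^{-B}$ times the $C^B$ norm. So part 1 holds with
$$E=\tilde f_H^{-1}\sum_j\big(1+n^{A_0B}1\{j>J\}\big)\frac{C^{j+1}}{\sqrt{j!}}|e_j(t/s)| .$$
Piecewise polynomials satisfy $\|v_j\|_\infty\le C\sqrt m\|v_j\|_{L^2}$, so part 2 holds with $E'=C\tilde f_H^{-1}\sum_{j\le J}|e_j(t/s)|$. The moment bounds follow from (6).

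For part 3, let $g=v\tilde f_H$, a polynomial of degree at most $J$ in $t$ for each $s$. If $|\log w|\le C(1+|t|)$, Cauchy–Schwarz and hypercontractivity at each $s$ give $\iint g^2w\varphi_s\le C3^J|v|_0^2$. Applying this to $1/w$ and using Cauchy–Schwarz again gives $\iint g^2w\varphi_s\ge|v|_0^2/(C3^J)$. The choice $w=1/\tilde f_H$ compares $\|v\|_H$ with $|v|_0$. The choice $w=\tilde f_G/\tilde f_H^2$ bounds $\mathrm{sd}_G(v)$ from above. For the lower bound, $\iint g\varphi_s=P_Hv=0$ implies
$$\|v\|_H^2=\iint(v-P_Gv)\,g\,\varphi_s\le\mathrm{sd}_G(v)\Big(\iint g^2\varphi_s/\tilde f_G\Big)^{1/2}\le C3^{J/2}\,\mathrm{sd}_G(v)\,|v|_0 .$$

For part 4, put $v=\psi-\psi'$. Then $|v|_0^2=\langle v,v\tilde f_H\rangle_H$, and $\|v\tilde f_H\|_H\le C\sqrt n$ by (5). ∎

### A.2 Gaussian and Multiplier Bootstrap Comparison

Write $x=(x^0,\dots,x^{\bar l})\in\mathbb R^{d_0}\times\dots\times\mathbb R^{d_{\bar l}}$, with all $d_l\ge1$. The symbol $|\cdot|$ denotes the Euclidean norm of a vector or tensor. Let $X,X_1,\dots,X_n$ be i.i.d. in this space, with mean zero and identity covariance. Put
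$$S=n^{-1/2}\sum_iX_i,\qquad S^\xi=n^{-1/2}\sum_i\xi_i(X_i-\bar X),$$
and let $N$ be an independent standard Gaussian vector. Let $\mathcal X_r$ be the set of nondecreasing functions $\chi:\mathbb R\to[0,1]$ with Lipschitz constant at most $1/r$.

**Lemma A.2.** *Let $n\ge3$, let $q\ge4$ be an integer, and put $u_1=n^{1/(q-1)}$. Suppose that*
$$2(\bar l+1)\big(\mathbb E|X^l|^{2q}\big)^{1/q}\le n\lambda_l\quad\text{for all }l,\qquad\lambda_0\le u_1^{-2}.$$
*Let $F$ be convex with $|F(x)-F(y)|\le\sum_l\rho_l|x^l-y^l|$, and let $r>0$ satisfy $r\ge\rho_0/n$. Define*
$$\Xi:=\sqrt n\,\lambda_0\log n+\frac1r\Big(\rho_0\lambda_0^{1/4}+\sqrt{nu_1}\sum_{l\ge1}\rho_l\lambda_l\Big).$$
*Then*
$$\sup_{\chi\in\mathcal X_r}\{\mathbb E\chi(F(S))-\mathbb E\chi(F(N))\}\le C_q\Xi,\qquad\mathbb E\sup_{\chi\in\mathcal X_r}|\mathbb E_\xi\chi(F(S^\xi))-\mathbb E\chi(F(N))|\le C_q\Xi .$$

The point of the lemma is that the term $\sqrt n\lambda_0\log n$ is not divided by $r$.

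*Proof.* The hypothesis gives $2d_l\le n\lambda_l$. In particular $\lambda_0\ge1/n$.

*Step 1: Derivative bounds.* Let $h$ take values in $[0,1]$ and be $\beta_l$-Lipschitz in block $l$. For $\tau=(\tau_l)$ with positive entries, define
$$h_\tau(x):=\mathbb E\,h\Big(\big(e^{-\tau_l}x^l+\sqrt{1-e^{-2\tau_l}}\,N^l\big)_l\Big).$$
Then $\partial_{\tau_l}h_\tau=\mathcal L_lh_\tau$, where $\mathcal L_l=\operatorname{tr}\nabla_l^2-\langle x^l,\nabla_l\rangle$. Let $R_\tau$ multiply block $l$ by $(e^{2\tau_l}-1)^{-1/2}$. For $y$ in block $l$, any $w$ and any $j\ge1$,
$$\nabla^{j+1}h_\tau(x)[y,w,\dots,w]=\langle K_{l,j}(x),y\otimes(R_\tau w)^{\otimes j}\rangle,\qquad|K_{l,j}(x)|\le\sqrt{(j+1)!}\;b_l,\tag{7}$$
where $b_l:=\min\{\beta_le^{-\tau_l},(e^{2\tau_l}-1)^{-1/2}\}$.

Indeed, Gaussian integration by parts gives $K_{l,j}=e^{-\tau_l}\mathbb E[\nabla_lh(\cdot)\otimes\mathrm{He}_j(N)]$, where $\mathrm{He}_j$ is the Hermite tensor. One more integration by parts writes $K_{l,j}$ as $(e^{2\tau_l}-1)^{-1/2}$ times a subtensor of $\mathbb E[h(\cdot)\mathrm{He}_{j+1}(N)]$. Bessel's inequality, in the form $|\mathbb E[g(N)\mathrm{He}_j(N)]|^2\le j!\,\mathbb Eg(N)^2$, gives both bounds.

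*Step 2: The generator.* I claim that if $u\ge u_1$ and $\tau_l\ge\lambda_lu$ for all $l$, then
$$|\mathbb E\,\mathcal L_lh_\tau(S)|\le C_q\,b_l\sqrt n\,\big(\sqrt{\lambda_l/u}+u^{-3/2}\big).\tag{8}$$

Take independent copies $X_i'$, and put $Y_i=(X_i'-X_i)/\sqrt n$ and $V_i=R_\tau Y_i$. Minkowski's inequality gives
$$\big(\mathbb E|Y_i^l|^{2q}\big)^{1/q}\le\frac{2\lambda_l}{\bar l+1},\qquad\big(\mathbb E|V_i|^{2q}\big)^{1/q}\le\sum_l\frac{2\lambda_l}{(\bar l+1)\,2\tau_l}\le\frac1u .$$
Let $g=\nabla_lh_\tau$. Exchanging $X_i$ and $X_i'$ shows that $\mathbb E\langle Y_i^l,g(S+Y_i)+g(S)\rangle=0$. Summing over $i$ and applying Taylor's theorem,
$$2\,\mathbb E\langle S^l,g(S)\rangle=\sum_i\mathbb E\langle Y_i^l,g(S+Y_i)-g(S)\rangle=\sum_{j=1}^{q-1}\frac1{j!}\mathbb E\langle K_{l,j}(S),U_j\rangle+\mathrm{Rem},$$
where $U_j=\sum_iY_i^l\otimes V_i^{\otimes j}$. By (7) and $u\ge u_1$,
$$|\mathrm{Rem}|\le C_qb_l\,n\sqrt{\lambda_l}\,u^{-q/2}\le C_qb_l\sqrt{n\lambda_l/u}.$$
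By independence, $\mathbb E|U_j-\mathbb EU_j|\le(2n\lambda_lu^{-j})^{1/2}$. The means are handled in three cases.

- For $j=1$, $\langle K_{l,1}(x),\mathbb EU_1\rangle=2\operatorname{tr}\nabla_l^2h_\tau(x)$.
- For $j=2$, $\mathbb EU_2=0$, because $Y_i$ is symmetric.
- For $j\ge3$, the coordinates of $\sqrt{n/2}\,Y_1^l$ are orthonormal random variables. Bessel's inequality gives $|\mathbb EU_j|\le(2n\,\mathbb E|V_1|^{2j})^{1/2}\le\sqrt{2n}\,u^{-3/2}$.

Together with (7), these bounds prove (8).

*Step 3: Interpolation.* Let $u_0=\lambda_0^{-1/2}\ge u_1$. For $u\ge u_1$, set
$$\tau_0(u)=\lambda_0\max(u,u_0),\qquad\tau_l(u)=\lambda_lu\quad(l\ge1).$$
As $u\to\infty$, $\mathbb Eh_{\tau(u)}(S)\to\mathbb Eh(N)$. Integrate the derivative in $u$ and apply (8). Up to a factor $C_q$, a block $l\ge1$ contributes at most
$$\beta_l\sqrt n\,\lambda_l\int_1^\infty e^{-\lambda_lu}\big(\sqrt{\lambda_l/u}+u^{-3/2}\big)du\le C\beta_l\sqrt n\,\lambda_l .$$
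Block $0$ moves only for $u>u_0$. With $z=\lambda_0u$, it contributes at most
$$\sqrt n\int_{\sqrt{\lambda_0}}^\infty(e^{2z}-1)^{-1/2}\big(\lambda_0z^{-1/2}+\lambda_0^{3/2}z^{-3/2}\big)dz\le C\sqrt n\,\lambda_0\log n .$$
Thus, for $\tau=\tau(u_1)$,
$$|\mathbb Eh_\tau(S)-\mathbb Eh(N)|\le C_q\sqrt n\Big(\lambda_0\log n+\sum_{l\ge1}\beta_l\lambda_l\Big).\tag{9}$$

*Step 4: Removing the initial smoothing.* Keep $\tau=\tau(u_1)$, so that $\tau_0=\sqrt{\lambda_0}\le1$. Apply (9) to $h(x)=\chi(F(e^{\tau_0}x^0,x^1,\dots,x^{\bar l}))$, for which $\beta_l=\rho_l/r$ when $l\ge1$. Pinsker's inequality for the laws of $e^{\tau_0}N^0$ and $N^0$ gives
$$|\mathbb Eh(N)-\mathbb E\chi(F(N))|\le C\tau_0\sqrt{d_0}\le C\sqrt n\,\lambda_0 .$$
Also $\mathbb Eh_\tau(S)=\mathbb E\chi(F(S+D))$, where
$$D^0=\sqrt{e^{2\tau_0}-1}\,N^0,\qquad D^l=(e^{-\tau_l}-1)S^l+\sqrt{1-e^{-2\tau_l}}\,N^l\quad(l\ge1).$$
For $l\ge1$ we have $\mathbb E|D^l|^2=2d_l(1-e^{-\tau_l})\le nu_1\lambda_l^2$.

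Given $S$, take a subgradient $a$ of $F$ at $S$. Then $|a^0|\le\rho_0$, and
$$F(S+D)\ge F(S)+\langle a^0,D^0\rangle-\sum_{l\ge1}\rho_l|D^l| .$$
Conditionally on $S$, the inner product is a centered scalar Gaussian with standard deviation at most $C\rho_0\lambda_0^{1/4}$. Since $\chi$ is nondecreasing and $1/r$-Lipschitz, $\mathbb E\chi(F(S))\le\mathbb Eh_\tau(S)+C\Xi$. This proves the first assertion.

*Step 5: The multiplier sum.* Given the data, $S^\xi\sim\mathcal N(0,\hat\Sigma)$ with $\hat\Sigma=n^{-1}\sum_iX_iX_i^\top-\bar X\bar X^\top$. Take $h=\chi\circ F$, and $\tau_l=\lambda_lu$ for all $l$ and $u>0$. Gaussian integration by parts and (7) give
$$|\mathbb E_\xi\mathcal L_lh_\tau(S^\xi)|\le\sqrt2\,b_l\,|(\hat\Sigma-I)^lR_\tau|,$$
where the superscript selects the rows in block $l$. The right side does not depend on $\chi$. Since $(\mathbb E|R_\tau X|^4)^{1/2}\le n/(4u)$,
$$\mathbb E|(\hat\Sigma-I)^lR_\tau|\le2n^{-1/2}\big(\mathbb E|X^l|^4\,\mathbb E|R_\tau X|^4\big)^{1/4}\le\sqrt{n\lambda_l/u}.$$
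Integrate over $u\in(0,\infty)$. A block $l\ge1$ contributes at most $C\sqrt n\rho_l\lambda_l/r$. Since $\beta_0=\rho_0/r\le n$, block $0$ contributes at most
$$C\sqrt n\,\lambda_0\int_0^\infty\min\{n,(e^{2z}-1)^{-1/2}\}z^{-1/2}dz\le C\sqrt n\,\lambda_0\log n .\qquad∎$$

**Lemma A.3.** *Let $F(x)=\sup_{a\in\mathcal A}|\langle a,x\rangle|$ with $\mathcal A$ bounded and nonempty. Suppose that the projection of every $a\in\mathcal A$ onto a fixed subspace of dimension $d$ has length at least $b>0$. Then $P(z<F(N)\le z+r)\le Cd^{1/4}r/b$ for all $z$ and $r>0$.*

*Proof.* For a convex set $K\subseteq\mathbb R^d$, the points of $K$ within distance $\epsilon$ of its complement have standard Gaussian measure at most $Cd^{1/4}\epsilon$ (Ball, 1993; Raič, 2019, Proposition 1.1 and Theorem 1.2). Condition on the component of $N$ orthogonal to the subspace, and let $K$ be the resulting section of $\{F\le z+r\}$. If $F(x)>z$, then $\langle\pm a,x\rangle>z$ for some $a$ and some sign. Moving a distance $r/b$ along the projection of $\pm a$ leaves $K$. So the cited bound applies with $\epsilon=r/b$. ∎

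### A.3 Critical Value Validity

**Lemma A.4.** *Suppose that, for a random variable $\bar T$ and some $r>0$, each of*
$$\sup_{\chi\in\mathcal X_r}\{\mathbb E\chi(T)-\mathbb E\chi(\bar T)\},\qquad\mathbb E\sup_{\chi\in\mathcal X_r}|\mathbb E_\xi\chi(T^\xi)-\mathbb E\chi(\bar T)|,\qquad\sup_zP(z<\bar T\le z+r)$$
*is at most $\epsilon$. Then $P(T>\hat c)\le\alpha+5\sqrt\epsilon$.*

*Proof.* We may assume $\alpha+5\sqrt\epsilon<1$. Letting $\chi$ rise linearly on $[z-r,z]$ gives $P(T>z)\le P(\bar T>z)+2\epsilon$. Now let $\chi$ rise on $[z,z+r]$. By Markov's inequality, with probability at least $1-\sqrt\epsilon$,
$$P(\bar T>z)\le P_\xi(T^\xi>z)+2\sqrt\epsilon\quad\text{for all }z.$$
On this event, $\hat c\ge z_*:=\min\{z:P(\bar T>z)\le\alpha+2\sqrt\epsilon\}$. Hence $P(T>\hat c)\le\sqrt\epsilon+P(T>z_*)\le\alpha+5\sqrt\epsilon$. ∎

**Proof of Theorem 3.1.** Fix a small $\varepsilon>0$, and choose $q$ so that $u_1\le n^{2\varepsilon}$. Let $m_0$ be the least power of two that is at least $n^{1/2-\varepsilon}$. Put $m_l=2^lm_0$, and stop at the first $\bar l$ with $\bar m:=m_{\bar l}\ge n^2$. Then $\bar l=O(\log n)$.

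Let $\mathcal W_m:=\{v-P_Gv:v\in\mathcal V_m\}\subset L^2(P_G)$. Let $X^0$ list an orthonormal basis of $\mathcal W_{m_0}$, evaluated at $Z$. For $l\ge1$, let $X^l$ list one of $\mathcal W_{m_l}\ominus\mathcal W_{m_{l-1}}$. Parts 2 and 3 of Lemma A.1 give
$$|X^l|\le\sup\{|w(Z)|:w\in\mathcal W_{m_l},\|w\|_G\le1\}\le n^{o(1)}\sqrt{m_l}\,\{E'(Z)+P_GE'\}.$$
So the conditions on $\lambda_l$ in Lemma A.2 hold with $\lambda_l=n^{o(1)}m_l/n$.

Let $a(\psi)$ be the coordinate vector of $\Pi_{\bar m}\psi-P_G\Pi_{\bar m}\psi$, and put $F(x)=\sup_{\psi\in\Psi}|\langle a(\psi),x\rangle|$. By (4) and part 1 of Lemma A.1,
$$\mathbb E|T-F(S)|+\mathbb E|T^\xi-F(S^\xi)|\le Cn\bar m^{-B}\le C/n .\tag{10}$$

Part 1, with the norm of $E$ taken under $P_H$, gives $\|\Pi_{\bar m}\psi\|_H\to1$. By part 3, $|a(\psi)|$ is then bounded above and below by factors $n^{o(1)}$. Part 1 also shows that $a(\psi)$ is within $C\sqrt n\,m^{-B}$ of the subspace representing $\mathcal W_m$, for every $m\le\bar m$. This has two consequences.

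First, we may take $\rho_0=n^{o(1)}$ and $\rho_l=C\sqrt n\,m_l^{-B}$ for $l\ge1$. Since $B>1$, it follows that $\sqrt n\sum_{l\ge1}\rho_l\lambda_l\le n^{o(1)}m_0^{1-B}$.

Second, take $m\asymp n^{1/(2B)+\varepsilon}$. The distance of $a(\psi)$ from the corresponding subspace is $O(n^{-B\varepsilon})$. So Lemma A.3 applies with $d\le n^{1/(2B)+\varepsilon+o(1)}$ and $b\ge n^{-o(1)}$.

Set $r=n^{-1/(8B)-2\varepsilon}$. Lemma A.3 gives $\sup_zP(z<F(N)\le z+r)\le n^{-\varepsilon}$, and
$$\Xi\le n^{o(1)}\Big\{n^{-\varepsilon}+n^{-\frac18+\frac1{8B}+2\varepsilon}+n^{-(B-1)(\frac12-\varepsilon)+\frac1{8B}+3\varepsilon}\Big\}.$$
By (3), all three exponents are negative when $\varepsilon$ is small enough in terms of $B$. Passing from $F(S),F(S^\xi)$ to $T,T^\xi$ costs $C/(nr)$ by (10). Lemmas A.2 and A.4, with $\bar T=F(N)$, give the first assertion. Then (1) gives (2). ∎

### A.4 Proof of Theorem 3.3

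*Step 1: The cost of screening.* Setting some $\psi_\gamma$ to zero cannot increase a supremum. The biases of the original estimator at $G_\gamma^-$ and $G_\gamma^+$ differ by $\omega_\gamma(\delta_\gamma)-\delta_\gamma\omega_\gamma'$, so this number is at most $2\bar B_\gamma$. By (5), every pair satisfies $\|\Delta\|_H\le C\sqrt n$. Concavity therefore bounds the length of $L_\gamma(\mathcal G)$ by
$$\omega_\gamma(C\sqrt n)\le2\bar B_\gamma+C\sqrt n\,\omega'_\gamma .$$
This proves the second sentence of the theorem. A screened true hypothesis is never rejected, so (1) still holds. From now on, $\Psi$, $T$, $T^\xi$ and $\hat c$ refer to the screened procedure.

*Step 2: Stability of the modulus solutions.* Let $\gamma$ be unscreened. The supergradient inequality shows that $(G^+_\gamma,G^-_\gamma)$ maximizes $L_\gamma(G^+)-L_\gamma(G^-)-\omega'_\gamma\|\Delta(G^+,G^-)\|_H$ over $\mathcal G^2$. Differentiating along the segment to any other pair gives
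$$L_\gamma(G^+)-L_\gamma(G^-)-\omega_\gamma(\delta_\gamma)\le\omega_\gamma'\big\{\langle\psi_\gamma,\Delta(G^+,G^-)\rangle_H-\delta_\gamma\big\}.$$
For unscreened $\gamma$ and $\tilde\gamma$, apply this inequality for each index at the other's solution, and add. Since $1-\langle\psi_\gamma,\psi_{\tilde\gamma}\rangle_H=\frac12\|\psi_\gamma-\psi_{\tilde\gamma}\|_H^2$, division by $\omega'_\gamma+\omega'_{\tilde\gamma}\ge2n^{-A}$ gives
$$\tfrac12\underline\delta\,\|\psi_\gamma-\psi_{\tilde\gamma}\|_H^2\le2n^A\sup_{G'\in\mathcal G}|L_\gamma(G')-L_{\tilde\gamma}(G')|+|\delta_\gamma-\delta_{\tilde\gamma}| .\tag{11}$$

*Step 3: A polynomial net.* A true hypothesis has $|c|\le M$. Since $\omega'_\gamma\le\omega_\gamma(\delta_\gamma)/\underline\delta\le C\exp\{-(|t|-M)_+^2/(2\bar s^2)\}$, an unscreened one also has $|t|\le C\sqrt{\log n}$. As in (5),
$$L_\gamma(G')=\sum_j\frac{a_{G',j+1}(s)-c\,a_{G',j}(s)}{s^j\sqrt{j!}}\,(\varphi e_j)(t/s).$$
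By Fourier inversion, $\varphi e_j=(-1)^j\varphi^{(j)}/\sqrt{j!}$ and its derivative are bounded by $C^{j+1}$. On the stated range it follows that
$$|L_\gamma(G')-L_{\tilde\gamma}(G')|\le C\sqrt{\log n}\,|\gamma-\tilde\gamma|^{B\wedge1}\quad\text{whenever }|\gamma-\tilde\gamma|\le1 .$$
Partition the range of $(\gamma,\delta_\gamma)\in\mathbb R^4$ into small cubes and use (11). For each fixed $A'$, this gives an $n^{-A'}$-net $\Psi'\subseteq\Psi$ for $\|\cdot\|_H$ with at most $n^C$ elements.

Take $\bar m\asymp n^{2/B}$ and $A'$ large. For $\psi\in\Psi$ and its nearest net point $\psi'$, parts 1, 2 and 4 of Lemma A.1 give
$$|\psi-\psi'|\le2\sqrt n\,\bar m^{-B}E+\sqrt{\bar m}\,|\psi-\psi'|_0E'\le Cn^{-3/2}(E+E').$$
By (4), restricting to $\Psi'$ changes $T$ and $T^\xi$ by at most $n^{-1+o(1)}$ in mean.

*Step 4: Gaussian approximation on the net.* As in Appendix A.3, $|\Pi_{\bar m}\psi|_0$ and $\mathrm{sd}_G(\psi)$ are bounded above and below by factors $n^{o(1)}$. For $m\asymp n^{1/(2B+1)}$,
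$$|\psi|\le\sqrt n\,m^{-B}E+\sqrt m\,|\Pi_{\bar m}\psi|_0E' .$$
So every fixed $L^p(P_G)$ norm of the envelope of $\Psi$ is at most $n^{1/(4B+2)+o(1)}$.

I use Proposition 2.1 and Corollary 4.2 of Chernozhukov, Chetverikov and Kato (2017), in the following form. Consider i.i.d. centered vectors $W_i\in\mathbb R^p$ with unit variances, $\mathbb EW_{ij}^4\le D^2$ and $\mathbb E\max_j|W_{ij}|^q\le D^q$. On rectangles, the law of their normalized sum differs from the Gaussian law with the same covariance by at most
$$C_q\Big\{\Big(\frac{D^2\log^7(pn)}n\Big)^{1/6}+\Big(\frac{D^2\log^3(pn)}{n^{1-4/q}}\Big)^{1/3}\Big\}.$$
With probability at least $1-1/n$, the same bound holds for the conditional law of the multiplier sum.

The standardized members of $\Psi'$ meet these conditions with $D=n^{1/(4B+2)+\varepsilon}$, for any fixed $\varepsilon>0$ and $q$. For the fourth moment, split according to whether the envelope exceeds $D/2$, and use a high moment on that event. Since $B>0$, the bound is polynomially small when $\varepsilon$ is small and $q$ is large.

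Let $\bar T$ be the maximum absolute coordinate of a centered Gaussian vector with the covariance of $(\psi(Z))_{\psi\in\Psi'}$. Nazarov's inequality (Lemma A.1 of the same paper) gives
$$P(z<\bar T\le z+r)\le\frac{Cr\sqrt{\log(2\#\Psi')}}{\min_{\psi\in\Psi'}\mathrm{sd}_G(\psi)}\le rn^{o(1)}.$$
Lemma A.4 with $r=n^{-1/2}$, followed by (1), completes the proof. ∎

## Appendix B: Proof of Theorem 3.2

Throughout this appendix $B=B_*\in(1,2)$. The Hölder conditions for smaller exponents follow from those for $B_*$. Let $G_0$ be uniform on $[-1,1]\times[1,3]$, and write $P_0=P_{G_0}$. I first construct statistics for which the bootstrap fails, and then a class whose affine minimax estimators reproduce them.

### B.1 Statistics for Which the Bootstrap Fails

Fix a $C^1$ piecewise quadratic function $h$ on $\mathbb R$, supported in $[0,1]$ and with finitely many dyadic knots, such that
$$\int s^jh(s)\,ds=0\quad(j=0,1,2),\qquad\int h^2=1,\qquad\kappa_3:=\int h^3>0 .$$
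To obtain $h$, fix three nonnegative quadratic B-splines with dyadic knots and disjoint supports in $[0,1]$. Their vectors of moments of orders $0,1,2$ are linearly independent, because a quadratic orthogonal to all three has three zeros. Take a narrow B-spline of unit $L^3$ norm, and cancel its moments with a combination of these three. The correction tends to zero with the width, so the integral of the cube tends to one. Finally, normalize in $L^2$.

For a power of two $D$ and $0\le j<D$, put $h_{D,j}(s)=\sqrt{2D}\,h(D(s-1)-j)$. These functions are supported in $[1,2]$. At each scale they are centered and orthonormal under $P_0$. Functions at scales $D<D'$ are orthogonal once $D'/D$ exceeds a fixed constant, because the coarser one is then a quadratic on the support of the finer one.

Let $K$ be a power of two and $n$ a power of four. Let $d$ be the largest power of two not exceeding $n^{1/(2B)}$, and set
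$$m=K\sqrt n,\qquad\rho=d^{-1/4},\qquad x_0=d^{1/4},\qquad y=\sqrt K .$$
For $v\in\mathbb R^d\times\mathbb R^{3m}$, let $u_v$ be the combination of $(h_{d,j})_{j<d}$ and $(h_{4m,j})_{j<3m}$ with coefficients $v$. In this subsection, constants do not depend on $K$, and $n$ is large given $K$.

**Lemma B.1.** *For every sufficiently large $K$ and all large $n$, there are a finite set $V$ of unit vectors and a number $z_n\ge x_0/2$ such that*
$$P\Big(\max_{v\in V}\mathbb G_nu_v<z_n+\rho\Big)\le\frac Cy,\qquad P\Big(\max_{v\in V}|\mathbb G_n^\xi u_v|>z_n-\rho\Big)\le\frac Cy .$$
*The second probability is over both the data and the multipliers. The first $d$ entries of each $v\in V$ are at most $d^{-1/2}$ in absolute value, and the others at most $\rho m^{-1/2}$.*

*Proof.* *Step 1: A sharply concentrated coarse maximum.* Put $w_j=d^{-1/2}\mathbb G_nh_{d,j}$. The supports are disjoint and $d\le n$, so expanding the sums gives
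$$\mathbb E|w|^2=1,\qquad\operatorname{Var}(|w|^2)\le C/n+2/d,\qquad\mathbb E\sum_jw_j^4\le C/d .$$
Hence, with probability at least $1-C/y$,
$$\big||w|^2-1\big|\le y\rho^2,\qquad\sum_jw_j^4\le y/d .\tag{12}$$

Fix such a $w$, and let $W=\sum_j\epsilon_jw_j$ with independent uniform signs $\epsilon_j$. Tilt the law of the signs by $e^{x_0W}$. The tilted mean $\bar w=\sum_jw_j\tanh(x_0w_j)$ satisfies $x_0-2y\rho\le\bar w\le x_0|w|^2$, because $z-z^3/3\le\tanh z\le z$ for $z\ge0$. The tilted variance tends to one, and $\sum_j|w_j|^3\le C\sqrt{y/d}=o(\rho)$. By the Berry–Esseen theorem, the interval $[\bar w,\bar w+\rho]$ has tilted probability at least $\rho/3$. Undoing the tilt and using $\log\cosh z\ge z^2/2-z^4/12$,
$$P_\epsilon(W\ge x_0-2y\rho)\ge\frac\rho3\exp\Big(-\frac{x_0^2|w|^2}2-\frac y{12}-1\Big)\ge\frac\rho9e^{-x_0^2/2-y}.$$

Draw $\lceil x_0e^{x_0^2/2+2y}\rceil$ independent uniform points of $\{\pm d^{-1/2}\}^d$. Given (12), all of them miss this event with probability at most $\exp(-e^y/9)$. By Fubini's theorem, some deterministic set $\mathcal A$ of at most this size satisfies
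$$P\Big(\max_{a\in\mathcal A}\mathbb G_nu_{(a,0)}<x_0-2y\rho\Big)\le C/y .\tag{13}$$

The function $u_{(a,0)}^2$ is bounded, has mean one, and does not depend on $a$. So, with probability tending to one, every $\mathbb G_n^\xi u_{(a,0)}$ has conditional variance at most $1+n^{-1/4}$. Since $x_0^2n^{-1/4}\to0$, a union bound and $1-\Phi(z)\le\varphi(z)/z$ give
$$P\Big(\max_{a\in\mathcal A}|\mathbb G^\xi_nu_{(a,0)}|>x_0+3y\rho\Big)\le Ce^{-y}+o(1).\tag{14}$$

*Step 2: A skewed fine maximum.* Split the $3m$ fine coordinates into $m$ triples. Let $\mathcal B$ consist of the vectors with one entry $m^{-1/2}$ in each triple and zeros elsewhere. Put
$$U=\max_{b\in\mathcal B}\mathbb G_nu_{(0,b)},\qquad U^\xi_\pm=\max_{b\in\mathcal B}\big(\pm\mathbb G_n^\xi u_{(0,b)}\big).$$
The functions $u_{(0,b)}$ are bounded by $\sqrt8\|h\|_\infty$. Resampling one pair $(Z_i,\xi_i)$ therefore changes $U$ by at most $C/\sqrt n$, and $U_\pm^\xi$ by at most $C(|\xi_i|+|\xi_i'|+|\bar\xi|)/\sqrt n$. By the Efron–Stein inequality, all three variables have variance at most $C$.

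The range of three numbers is half the sum of their pairwise distances. So a centered Gaussian triple satisfies
$$\mathbb E\max_jg_j=\frac1{2\sqrt{2\pi}}\sum_{i<j}\mathrm{sd}(g_i-g_j).\tag{15}$$
For independent standard normals, this equals $c_3:=3/(2\sqrt\pi)$. The conditional variance of $\mathbb G_n^\xi(h_{4m,i}-h_{4m,j})$ has mean at most $2$. By (15) and Jensen's inequality,
$$\mathbb EU_\pm^\xi\le c_3\sqrt m .\tag{16}$$

Now consider one triple $(Y_1,Y_2,Y_3)$ of the variables $\mathbb G_nh_{4m,j}$. Its cells contain $N_1,N_2,N_3$ observations, and each count has mean $\nu=n/(8m)\to\infty$. Given the counts, the $Y_j$ are independent. Each is $\nu^{-1/2}$ times a sum of $N_j$ independent copies of $h$ evaluated at a uniform point of $[0,1]$. This summand is bounded and nonlattice.

For the distribution function $F^{(N)}$ of a standardized sum of $N$ such terms,
$$\sqrt N(F^{(N)}-\Phi)\to-\frac{\kappa_3}6\varphi''\ \text{ uniformly},\qquad\sqrt N|F^{(N)}(z)-\Phi(z)|\le\frac C{1+|z|^3}.$$
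These are Theorem 1 of Feller (1971, Section XVI.4) and Nagaev's (1965) nonuniform bound. Let $F_j$ be the conditional distribution function of $Y_j$, and $\Phi_j$ that of $\mathcal N(0,N_j/\nu)$. The conditional mean of $\max_jY_j$ exceeds its Gaussian counterpart by $\int(\Phi_1\Phi_2\Phi_3-F_1F_2F_3)$. By dominated convergence, uniformly over counts with $\max_j|N_j/\nu-1|\le\nu^{-1/4}$,
$$\sqrt\nu\int(\Phi_1\Phi_2\Phi_3-F_1F_2F_3)\longrightarrow\frac{\kappa_3}2\int\Phi^2\varphi''=\frac{\kappa_3}2\int\varphi^3>0 .$$
The other counts have probability exponentially small in $\sqrt\nu$, so by Cauchy–Schwarz they contribute $o(\nu^{-1/2})$.

By (15) and the inequality $\sqrt z\ge1+(z-1)/2-(z-1)^2/2$, the Gaussian counterpart has mean at least $c_3-C/\nu$. Since $m/\nu=8K^2$, there is $c_0>0$, depending only on $h$, with
$$\mathbb EU=\sqrt m\,\mathbb E\max_jY_j\ge c_3\sqrt m+c_0K .\tag{17}$$

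*Step 3: Combining the scales.* Let $V=\{(a,\rho b)/\sqrt{1+\rho^2}:a\in\mathcal A,b\in\mathcal B\}$. Use (13), (14), (16), (17) and Chebyshev's inequality. Outside an event of probability $C/y$,
$$\sqrt{1+\rho^2}\,\max_V\mathbb G_nu_v\ge x_0+\rho(c_3\sqrt m+c_0K-3y),$$
$$\sqrt{1+\rho^2}\,\max_V|\mathbb G^\xi_nu_v|\le x_0+\rho(c_3\sqrt m+4y).$$
If $c_0K\ge11y$, the lemma holds with $z_n=\{x_0+\rho(c_3\sqrt m+6y)\}/\sqrt{1+\rho^2}$. ∎

### B.2 Constructing the Class

The class perturbs the density of $\sigma$ on $[1,2]$. It records the linear forms $\langle v,\cdot\rangle$ of that perturbation, at a very small amplitude, in the conditional law of $\theta$ on $(2,3)$.

Fix $K$. Stage $k=1,2,\dots$ uses a sample size $n_k$, and the objects $d_k,m_k,V_k$ of Lemma B.1. It has a coefficient vector $x^{(k)}\in\mathbb R^{d_k+3m_k}$. Let $\mathcal K$ be the box of sequences $x=(x^{(k)})_k$ in which each coefficient at scale $D$ is at most $RD^{-B-1/2}$ in absolute value, where $R=4(4K)^B$. I identify a vector from one stage with the sequence that is zero in the other stages. Then
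$$v/\sqrt{n_k}\in\mathcal K\quad\text{for all }v\in V_k.\tag{18}$$
For the coarse entries, this follows from $d^B\le\sqrt n$. For the fine entries, it follows from
$$2\rho(4m)^Bn^{-1/2}\le4(4K)^Bn^{(B-1)/2-1/(8B)}=R .$$
This is where $B=B_*$ is used.

Choose nonzero smooth functions $\chi_{k,v}$, for $k\ge1$ and $v\in V_k$, with disjoint supports in $(2,3)$. For numbers $\epsilon_k>0$, put
$$u_x=\sum_ku_{x^{(k)}},\qquad w_x=\sum_k\epsilon_k\sum_{v\in V_k}\langle v,x^{(k)}\rangle\chi_{k,v}.$$
Let $G_x$ have density
$$\tfrac14\{1+u_x(s)+\theta w_x(s)\}=\tfrac12\{1+u_x(s)\}\cdot\tfrac12\{1+\theta w_x(s)\}$$
on $[-1,1]\times[1,3]$, and put $\mathcal G=\{G_x:x\in\mathcal K\}$. This class is convex.

The parameters are chosen in the order $n_1,\epsilon_1,n_2,\epsilon_2,\dots$, with $n_0=2$. Take $n_k$ so large that:

- Lemma B.1 applies, and all scales used so far are mutually orthogonal;
- the earlier stages have at most $\log n_k$ coordinates in total;
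- $\|u_{x^{(k)}}\|_\infty\le2^{-k}n_{k-1}^{-3}$ on $\mathcal K$.

Then take $\epsilon_k$ so small that $\|w_{x^{(k)}}\|_{C^2}\le2^{-k}n_{k-1}^{-3}$ on $\mathcal K$. Appendix B.3 imposes further upper bounds on $\epsilon_k$, which involve only stage $k$.

*Proof of part 1.* We have $|u_x|,|w_x|\le1/8$, and $w_x$ is bounded in $C^2$. The part of $u_x'$ at scale $D$ is bounded by $CRD^{1-B}$ and has Lipschitz constant at most $CRD^{2-B}$. Summing over dyadic $D$,
$$|u_x'(s)-u_x'(s')|\le CR\sum_D\min\{D^{1-B},D^{2-B}|s-s'|\}\le CR|s-s'|^{B-1}.$$
So both factors of the density are bounded above and below and are uniformly $C^B$ in $s$.

*Proof of part 2.* Write $f_{G_x}/f_{G_0}=1+\eta_x$, where $\eta_x=u_x+\mu_{G_0}w_x$. Orthogonality and the disjointness of supports give
$$\|\eta_x\|_{G_0}^2=\sum_k\langle x^{(k)},M_kx^{(k)}\rangle,\qquad M_k=I+\epsilon_k^2A_k,\tag{19}$$
where $A_k$ is positive semidefinite and does not depend on $\epsilon_k$.

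The linear functional $\ell_\gamma(x):=L_\gamma(G_x)-L_\gamma(G_0)$ is a multiple of $u_x(s)$ if $s\le2$. It is a multiple of a single $\langle v,x^{(k)}\rangle$ if $s>2$. The modulus problem maximizes $\ell_\gamma(x)$ over $x\in2\mathcal K$ subject to $\sqrt n\|\eta_x\|_{G_0}\le\delta$. By compactness of the box, it has a solution of minimal norm.

Let $\delta\le1$ be smaller than every half-width of $\mathcal K$ in stages 1 and 2. Each $\ell_\gamma$ ignores at least one coordinate from these two stages. If the solution does not bind, move that coordinate toward the boundary of $2\mathcal K$. By (19) and continuity, the constraint binds before the boundary is reached, and the objective is unchanged. This adjustment is needed only when $\omega_\gamma'=0$.

### B.3 Failure of Coverage

Take $n=n_k$ with $k$ large. There are two kinds of hypotheses.

*First kind: $\ell_\gamma$ is a nonzero multiple of $\langle v,x^{(k)}\rangle$ for some $v\in V_k$.* Put $\bar x=M_k^{-1}v/\langle v,M_k^{-1}v\rangle^{1/2}$. By (19), $\|\eta_{\bar x}\|_{G_0}=1$ and $\ell_\gamma(x)=\Lambda\langle\eta_{\bar x},\eta_x\rangle_{G_0}$ for some $\Lambda\ne0$. As $\epsilon_k\to0$, we have $\bar x\to v$. By (18), we may therefore choose $\epsilon_k$ so that, for every $v\in V_k$,
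$$\tfrac32\bar x/\sqrt n\in2\mathcal K,\qquad\|\eta_{\bar x}-u_v\|_\infty\le n^{-2}.$$
Cauchy–Schwarz and its equality case now give $\omega_\gamma(\delta')=|\Lambda|\delta'/\sqrt n$ for $\delta'\le3/2$, and $\psi_\gamma=\operatorname{sign}(\Lambda)\eta_{\bar x}$. The estimator is thus unbiased on $\mathcal G$, and $\bar B_\gamma=0$. If $\gamma$ is true under $G_0$, it is rejected in the first step exactly when $|\mathbb G_n\psi_\gamma|>\hat c_n(\Gamma)$.

Every $v\in V_k$ arises from a true hypothesis. Indeed, take $\gamma=(0,0,s)$ with $\chi_{k,v}(s)\ne0$. Then $L_\gamma(G_x)=\frac14w_x(s)\int_{-1}^1\theta^2\varphi(\theta/s)\,d\theta$, which vanishes at $x=0$.

*Second kind: all other $\gamma$.* Now $\ell_\gamma$ depends on at most two coordinates of stage $k$. Suppose that $\omega'_\gamma>0$. Write $\psi_\gamma=\eta_{\bar x}$, where $\bar x$ is $\sqrt n/\delta$ times the solution. Split $\bar x^{(k)}=x'+x''$, where $x'$ holds the coordinates on which $\ell_\gamma$ depends.

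Deleting $x''$ keeps the solution in the box and leaves the objective unchanged. It cannot reduce the norm, because every solution binds. By (19),
$$|x'|^2+|x''|^2\le(1+\epsilon_k^2\|A_k\|_{\rm op})|x'|^2,\qquad|x'|\le1 .$$
So $|x''|\le\epsilon_k\|A_k\|_{\rm op}^{1/2}$, and for small $\epsilon_k$ we have $\|\eta_{\bar x^{(k)}}-u_{x'}\|_\infty\le n^{-2}$. The later stages contribute at most $2n^{-5/2}/\delta$ in supremum norm. Up to a uniform error $O(n^{-2})$, then, $\psi_\gamma$ is the sum of:

- a function of norm at most one in a fixed space of dimension at most $\log n$;
- at most two stage-$k$ functions $h_{D,j}$, with coefficients in $[-1,1]$.

The multiplier supremum over the first group has second moment at most $\log n$. For the second group, Chernoff's bound for the cell counts gives $\max_{D,j}P_nh_{D,j}^2=O_P(1)$. The Gaussian maximal inequality then shows that the multiplier supremum over all hypotheses of the second kind is $O_P(\sqrt{\log n})=o_P(z_n)$.

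*Proof of part 3.* By (4), uniform errors $O(n^{-2})$ change the statistics by $o_P(\rho)$. Lemma B.1 and the two cases above give $P(T_n^\xi(\Gamma)>z_n)\le C/y+o(1)$. By Markov's inequality,
$$P_0(\hat c_n(\Gamma)>z_n)\le\frac C{\alpha y}+o(1).$$
Lemma B.1 also shows that, with probability at least $1-C/y-o(1)$, some true hypothesis of the first kind has $|\mathbb G_n\psi_\gamma|>z_n$. If this happens and $\hat c_n(\Gamma)\le z_n$, that hypothesis is rejected and the band fails to cover.

Coverage along $(n_k)$ is therefore at most $C/(\alpha\sqrt K)+o(1)$, where $C$ does not depend on $K$. Taking $K$ large makes this limit at most $\beta$. ∎
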